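# The Price of Delay in Open Networks Is Set by the Churn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with private convex Lipschitz costs join and leave a network whose messages take up to $\tau$ steps to spread. Dual averaging is known to achieve a running loss of order $\sqrt{\tau/T}$ in this setting. We give a method whose bound replaces $\tau$ by an effective delay, which shrinks when the membership changes slowly. With a constant population and mean sojourn time $L\ge\tau\ge1$, the rate becomes $1/\sqrt T+\sqrt{\tau/T}\,(\tau/L)^{1/4}$. For every constant population of at least two agents and every sequence of replacement counts, we prove a lower bound that matches our general bound up to an absolute constant.

## I. Introduction

Many distributed systems must keep optimizing while their membership changes. Machines are preempted, volunteers disconnect, and vehicles move out of range. For such *open networks*, the literature provides stability results for decentralized gradient descent [4], regret bounds for consensus-based subgradient methods [5], [6], and tracking guarantees for ADMM [7]. The monograph [8] surveys the neighboring field of multi-agent online optimization.

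Our starting point is the work of Hsieh, Iutzeler, Malick and Mertikopoulos [1], which covers nonsmooth costs, arbitrary arrivals and departures, and delays of at most $\tau$. Their method, DAERON, runs dual averaging [3] on the subgradients received so far. Let $m_t$ be the number of active agents, $M=\sum_{t\le T}m_t$, $G$ the Lipschitz constant, and $R$ the initial distance to a solution. With its best tuning, Theorem 1 of [1] gives

$$\mathrm{Loss}(T)\lesssim \frac{RG}{M}\Big(\sum_{t=1}^T m_t^2\,(1+\tau)\Big)^{1/2}.\tag{1}$$

Throughout, $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ refer to absolute constants.

When the losses change adversarially at every step, a factor $\sqrt\tau$ is unavoidable [9]. Work on that model has obtained adaptivity to the delays and to predictable gradients [2], [10]. In an open network, however, each agent keeps its cost, even though its subgradients may jump from one query to the next. In a *closed* network this makes a large difference: the error of the final output can be as small as $1/\sqrt T+\tau/T$ [11], [12], and [13] treats time-varying links. These methods rely on a fixed set of agents. We know of no result that determines the rate between the two extremes.

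This paper determines that rate. We attach to each step a number $\omega_t\ge1$ that measures how stable the membership is around time $t$, and we prove the following.

- A method that needs no advance notice of arrivals or departures achieves (1) with $\tau$ replaced by $\tau/\omega_t$ (Theorem 1). Up to the constant, this is never worse than (1), and it can be better by a factor $\sqrt\tau$.
- For a constant population, the new bound is optimal in high dimension for every sequence of replacement counts, even among randomized methods that know the schedule (Theorem 2).
- The gain is the fourth root of the ratio between sojourn time and delay. In particular, delay has no effect on the order of the loss once agents stay for about $\tau^3$ steps (Corollary 1).

Like DAERON, the method uses at most one subgradient per agent and step. Unlike DAERON, it needs a common clock, queries points other than its output, and broadcasts a few auxiliary vectors.

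Several tools are borrowed. The inner solver is an accelerated primal-dual scheme [14] with local subgradient steps, as in communication sliding [11], [12], and we analyze it through optimistic online learning [15], [16]. The outer loop uses approximate subgradients in the manner of inexact proximal methods [17]. The lower bound builds on the alternating chain of [18], the function of [19], and the random embedding of [20]. The new elements are the measure $\omega_t$, the rule that adapts the proximal steps to the churn together with its analysis, and a construction in which small groups of newcomers set off chains at all time scales.

Section II presents the model and Section III the method. Section IV contains the results and their proofs, and Section V lists open questions.

## II. An Open Network of Computing Agents

### A. Model

We use the model of [1]. Agent $i$ holds a cost $f_i:\mathbb R^d\to\mathbb R$. The agents share a constraint set $\mathcal X$, with Euclidean projection $\Pi$, and a starting point $x_1\in\mathcal X$.

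At step $t\in[1,T]$, a finite set $V_t$ of $m_t\ge1$ agents is active. Each of them outputs a point of $\mathcal X$, may compute one subgradient of its cost at a point of $\mathcal X$, and broadcasts a message, which is delayed by at most $\tau$ steps. We write $D=\tau+1$ and set $V_t=\emptyset$ outside $[1,T]$.

The *churn* at step $t\in[1,T]$ is $c_t=|V_t\triangle V_{t-1}|$. We put $c_t=0$ for other $t$, and $c(I)=\sum_{t\in I}c_t$. In particular, $c_1=m_1$.

### B. Quantity of Interest

Let $x_t^{\rm ref}$ be the output of an arbitrary agent of $V_t$. The running loss of [1] is

$$\mathrm{Loss}(T)=\frac{\mathrm{Reg}(u^\star)}{M},\qquad \mathrm{Reg}(u)=\sum_{t=1}^T\sum_{i\in V_t}\big(f_i(x_t^{\rm ref})-f_i(u)\big),$$

where $u^\star$ minimizes $\sum_t\sum_{i\in V_t}f_i$ over $\mathcal X$.

## III. PACE: Proximal Averaging with Churn-adapted Epochs

### A. Algorithm

PACE works in epochs. During an epoch, all agents output the same point while they compute the next one by solving a proximal problem. If the membership changes too much in the meantime, they abandon this computation and start a shorter one.

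Time is divided into *blocks* of $B=2D$ steps, block $b$ being $((b-1)B,bB]$. When block $b$ begins, all messages sent up to step
$$o_b=(b-1)B-\tau$$
have arrived. Steps $2,\dots,D+1$ of a block are its *working steps*, so the last working step of block $b$ is $o_{b+1}$. We fix a learning rate $\eta>0$ and write $A_l=l(l+1)/2$.

**Local routine.** Given $\zeta\in\mathbb R^d$ and $\sigma>0$, the routine $\mathrm{Loc}(f,\zeta,\sigma)$ computes, for $l=1,\dots,D$,
$$q_l=\Pi\Big(\zeta-\frac1{\sigma A_l}\sum_{j<l}jh_j\Big),\qquad h_l\in\partial f(q_l).$$
With $\bar h=A_D^{-1}\sum_l lh_l$, it returns $\bar q=A_D^{-1}\sum_l lq_l$ and $q^+=\Pi(\zeta-\bar h/\sigma)$.

**Attempts.** An *attempt* is specified by a first block $p$, a number of rounds $\rho$, and an anchor $\hat z\in\mathbb R^d$. Its *roster* $P$ consists of the agents active throughout the *roster window* $(o_{p-1},o_p]$. Put
$$n=|P|,\qquad \gamma=4\rho B\eta,\qquad \pi_{i,0}=0.$$

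Round $r=1,\dots,\rho$ occupies block $p+r-1$. At its start, every active agent can compute
$$v_r=\Pi\Big(\hat z-\frac{\gamma}{A_r}\sum_{i\in P}\Big(\sum_{l<r}l\,y_{i,l}+r\,\pi_{i,r-1}\Big)\Big).$$
Each $i\in P$ that has been active without interruption since the roster window runs $\mathrm{Loc}(f_i,v_r+\pi_{i,r-1}/\sigma_r,\sigma_r)$ during the working steps, where $\sigma_r=r/(4n\gamma)$. It then broadcasts
$$y_{i,r}=\pi_{i,r-1}+\sigma_r(v_r-q^+),\qquad \pi_{i,r}=\Pi_G\big(\pi_{i,r-1}+\sigma_r(v_r-\bar q)\big),$$
where $\Pi_G$ projects onto the ball of radius $G$ centered at $0$. For an agent of $P$ that does not complete round $r$, we set $y_{i,r}=\pi_{i,r}=0$.

Let $S$ be the set of agents that complete all rounds, that is, those active throughout $(o_{p-1},o_{p+\rho}]$. The attempt produces a *plan* of length $w=4\rho$, consisting of $S$ and
$$x=\frac1{A_\rho}\sum_r rv_r,\qquad y_i=\frac1{A_\rho}\sum_r ry_{i,r}\quad(i\in S),$$
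$$x^+=\Pi\Big(\hat z-\gamma\sum_{i\in S}y_i\Big),\qquad Y=\frac{\hat z-x^+}{\gamma},\qquad \nu=Y-\sum_{i\in S}y_i .$$

**Epochs.** Epoch $k$ starts with block $b_k$ and follows one plan. We denote the data of this plan and of its attempt by $x_k,S_k,Y_k,\nu_k,w_k,n_k,\gamma_k,\hat z_k$, and the first step of its roster window by $\theta_k$. The first plan comes from a one-round attempt in block $0$ with anchor $x_1$. Its roster is empty, so $n_1=0$, $w_1=4$ and $Y_1=\nu_1=0$.

At each step $t$ of epoch $k$, agent $i\in V_t$ outputs $x_k$ and broadcasts a vector $g_{i,t}$. This is the plan's $y_i$ if $i\in S_k$, and a subgradient of $f_i$ at $x_k$ otherwise. We set
$$g_t=\nu_k+\sum_{i\in V_t}g_{i,t},$$
so that $g_t=Y_k$ whenever $V_t=S_k$.

At the start of block $b\ge b_k$, the agents know the churn $d_k(b)=c([\theta_k,o_b])$. Let $\rho_k(b)$ be the largest power of four $\rho\in[\sqrt{w_k},w_k]$ such that
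$$16\,w_k\,\rho\,d_k(b)^2<n_k^2,\tag{2}$$
and let $\rho_k(b)=1$ if there is none. This number is nonincreasing in $b$.

> **Algorithm 1 (PACE), at the start of block $b$, with current epoch $k$.**
>
> 1. If an attempt with $\rho_k(b)$ rounds, launched in epoch $k$, has just finished, adopt its plan and increase $k$ by one. The new epoch starts with block $b$.
> 2. Let $\rho=\rho_k(b)$. If an attempt with $\rho$ rounds is in progress, continue it.
> 3. Otherwise, discard any current attempt and launch one with $\rho$ rounds and anchor
> $$\hat z=x_1-\eta\sum_{1\le t\le o_b}g_t-\eta\sum_{\max(o_b,0)<t\le(b+\rho-1)B}Y_{k(t)} .$$
> Here $k(t)$ is the epoch of step $t$, and future steps are assigned to the current epoch.

### B. Practical Implementation

An agent outside $S_k$ computes its subgradient at $x_k$ once, at its first active step in the epoch. This step is either the first step of a block or a step at which the agent arrives. In neither case is the agent running Loc, so one subgradient per step suffices.

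Each agent sends one vector per step, which also signals its presence, and at most two more per block. Every decision in Algorithm 1 depends only on messages sent up to $o_b$. All agents therefore reach the same decisions without a coordinator.

### C. Quantities at Play and Assumptions

We keep the two assumptions of [1], with the second applied to all messages.

**Assumption 1.** The set $\mathcal X$ is closed and convex, and all costs are convex and $G$-Lipschitz.

**Assumption 2.** A message broadcast at step $s$ is known to every agent active at a step $t>s+\tau$.

We measure the stability of the network around step $t$ by
$$\omega_t=\min\big\{w\in\{1,2,\dots\}:\ w\cdot c([t-wD,t+wD])\ge m_t\big\}.$$
In words, $\omega_t$ is the first $w$ for which the churn within $w$ delay periods of $t$ reaches a fraction $1/w$ of the population. Since $c([1,t])\ge m_t$, we have $1\le\omega_t\le\lceil t/D\rceil$. Our bounds are stated in terms of
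$$H=\sum_{t=1}^Tm_t^2\Big(1+\frac{\tau}{\omega_t}\Big).$$
We also write $\varphi_t=m_t^2/\omega_t$, with $\varphi_t=0$ outside $[1,T]$. Note that $\sum_tm_t^2\le H$ and $D\sum_t\varphi_t\le H$.

## IV. Analysis

### A. Performance in the General Case

**Theorem 1.** *Under Assumptions 1 and 2, for every schedule $(V_t)$, every $\eta>0$ and every $u\in\mathcal X$, PACE satisfies*
$$\mathrm{Reg}(u)\le\frac{\|u-x_1\|^2}{2\eta}+C\eta G^2H .$$
*In particular, if $\|u^\star-x_1\|\le R$ and $\eta=R_0/(G\sqrt H)$ for some $R_0>0$, then*
$$\mathrm{Loss}(T)\lesssim\max\Big(\frac R{R_0},\frac{R_0}R\Big)\,\frac{RG}{M}\Big(\sum_{t=1}^Tm_t^2\Big(1+\frac\tau{\omega_t}\Big)\Big)^{1/2}.\tag{3}$$

The learning rate may also be tuned with any upper bound on $H$, which then replaces $H$ in (3). The bound $H\le D\sum_tm_t^2$ uses the same information as the tuning in [1] and recovers (1).

The proof uses three lemmas. The first bounds the error of one attempt, and shows that departures during the attempt enter only quadratically. For a set $S$ of agents and $\gamma>0$, define the proximal residual
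$$\Gamma_{S,\gamma}(z)=z-\operatorname*{argmin}_{x\in\mathcal X}\Big\{\sum_{i\in S}f_i(x)+\frac{\|x-z\|^2}{2\gamma}\Big\}.$$

**Lemma 1.** *Every plan satisfies $\|y_i\|\le3G$ for $i\in S$. There are numbers $\varepsilon_0\ge0$ and $\varepsilon_i\ge0$ $(i\in S)$ such that, for all $u\in\mathcal X$,*
$$0\le\langle\nu,x-u\rangle+\varepsilon_0,\qquad f_i(x)-f_i(u)\le\langle y_i,x-u\rangle+\varepsilon_i .\tag{4}$$
*With $\varepsilon=\varepsilon_0+\sum_{i\in S}\varepsilon_i$ and $n_-=n-|S|$, they satisfy*
$$\gamma\varepsilon+\|x-\hat z+\gamma Y\|^2+\|\gamma Y-\Gamma_{S,\gamma}(\hat z)\|^2\lesssim\gamma^2G^2\Big(\frac{n^2}{\rho^2}+\frac{n^2}{\rho D}+n_-^2\Big).\tag{5}$$

*Proof.* We first recall the regret bound of optimistic follow-the-leader. Let $Q(x)=\frac\sigma2\|x-\zeta\|^2$. Given vectors $h_l$ and guesses $\tilde h_l$, let $q_l=\Pi\big(\zeta-(\sum_{j<l}jh_j+l\tilde h_l)/(\sigma A_l)\big)$. Then, for $u\in\mathcal X$,
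$$\sum_l l\big(\langle h_l,q_l-u\rangle+Q(q_l)-Q(u)\big)\le\frac1\sigma\sum_l\|h_l-\tilde h_l\|^2.\tag{6}$$
To see this, let $\Psi_l=\sum_{j\le l}j(\langle h_j,\cdot\rangle+Q)$. This function is $\sigma A_l$-strongly convex, and $q_l$ minimizes $\Psi_l+l\langle\tilde h_l-h_l,\cdot\rangle$ over $\mathcal X$. Hence
$$\Psi_l(q_l)-\min_{\mathcal X}\Psi_l\le \frac{l^2\|h_l-\tilde h_l\|^2}{2\sigma A_l}\le\frac{\|h_l-\tilde h_l\|^2}\sigma .$$
Also $l(\langle h_l,q_l\rangle+Q(q_l))\le\Psi_l(q_l)-\min_{\mathcal X}\Psi_{l-1}$. Summing over $l$ gives (6).

*Step 1: one agent in one round.* Consider an agent that completes round $r$. Drop the indices, and write $\pi=\pi_{i,r-1}$ and $\pi'=\pi+\sigma(v-\bar q)$. Since $v\in\mathcal X$ and $\Pi$ is nonexpansive, $\sigma\|v-q^+\|\le\|\pi-\bar h\|\le2G$. Thus $\|y\|\le3G$.

Let $\bar\lambda(u)=A_D^{-1}\sum_ll\,(f(q_l)+\langle h_l,u-q_l\rangle)$, an affine minorant of $f$ with slope $\bar h$. By Jensen's inequality and (6) with $\tilde h_l=0$ and $u=q^+$,
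$$f(\bar q)+Q(\bar q)\le\bar\lambda(q^+)+Q(q^+)+\frac{2G^2}{\sigma D}.$$
Define $\lambda(u)=\bar\lambda(q^+)+\langle y,u-q^+\rangle$. Since $y=\sigma(\zeta-q^+)$, the optimality condition for the projection $q^+$ gives $\lambda\le\bar\lambda\le f$ on $\mathcal X$. Expanding $Q$ at $q^+$ and using $\pi'-y=\sigma(q^+-\bar q)$, we obtain
$$f(\bar q)-\lambda(\bar q)\le\frac{2G^2}{\sigma D}-\frac{\|\pi'-y\|^2}{2\sigma}.$$

Let $g\in\partial f(x)$, where $x$ is the point of the final plan, and put $\lambda^*(u)=f(x)+\langle g,u-x\rangle\le f(u)$. Then
$$\begin{aligned}\lambda^*(v)-\lambda(v)&\le f(\bar q)-\lambda(\bar q)+\frac{\langle g-y,\pi'-\pi\rangle}{\sigma}\\&\le\frac{2G^2}{\sigma D}+\frac{\|g-\pi\|^2-\|g-\pi'\|^2-\|y-\pi\|^2}{2\sigma}.\end{aligned}$$
As $\|g\|\le G$, we have $\|g-\pi_{i,r}\|\le\|g-\pi'\|$. For $i\in S$, multiply by $r$, use $r/\sigma_r=4n\gamma$, and sum over the rounds:
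$$A_\rho f_i(x)-\sum_rr\lambda_{i,r}(v_r)\le2n\gamma\Big(G^2+\frac{4\rho G^2}D-\sum_r\|y_{i,r}-\pi_{i,r-1}\|^2\Big).\tag{7}$$

*Step 2: the common iterates.* Now let $Q(u)=\|u-\hat z\|^2/(2\gamma)$, and apply (6) to $(v_r)$ with $h_r=\sum_{i\in P}y_{i,r}$ and $\tilde h_r=\sum_{i\in P}\pi_{i,r-1}$. The right-hand side is at most
$$2n\gamma\sum_r\sum_{i\in S}\|y_{i,r}-\pi_{i,r-1}\|^2+32\gamma\rho G^2n_-^2 .$$
Add (7) for all $i\in S$, which cancels the double sum, and divide by $A_\rho$. Write $\lambda_i=A_\rho^{-1}\sum_rr\lambda_{i,r}$ and $h_r^-=\sum_{i\in P\setminus S}y_{i,r}$, and let $W$ be the right-hand side of (5). We get
$$\sum_{i\in S}\big(f_i(x)-\lambda_i(u)\big)+\sum_r\frac r{A_\rho}\big(\langle h_r^-,v_r-u\rangle+Q(v_r)\big)-Q(u)\le \frac{CW}\gamma .$$
The weighted mean of $Q(v_r)$ equals $Q(x)$ plus the weighted mean of $\|v_r-x\|^2/(2\gamma)$. Since $\|h_r^-\|\le3Gn_-$, Young's inequality gives
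$$\langle h_r^-,v_r-u\rangle\ge-\frac{\|v_r-x\|^2}{2\gamma}-\frac{\|x-u\|^2}{4\gamma}-C\gamma G^2n_-^2 .$$
Therefore, for all $u\in\mathcal X$,
$$\sum_{i\in S}\big(f_i(x)-\lambda_i(u)\big)+Q(x)-Q(u)-\frac{\|x-u\|^2}{4\gamma}\le\frac{CW}\gamma.\tag{8}$$

*Step 3: conclusion.* Set $\varepsilon_i=f_i(x)-\lambda_i(x)$ and $\varepsilon_0=\langle\nu,x^+-x\rangle$. The function $\lambda_i$ has slope $y_i$ and lies below $f_i$ on $\mathcal X$, and $\nu$ is normal to $\mathcal X$ at $x^+$. So these numbers are nonnegative and (4) holds.

At $u=x^+=\hat z-\gamma Y$, the left-hand side of (8) equals $\varepsilon+\|x-x^+\|^2/(4\gamma)$. This bounds the first two terms of (5).

For the third, let $\gamma Y^\circ=\Gamma_{S,\gamma}(\hat z)$ and $x^\circ=\hat z-\gamma Y^\circ$. The optimality of $x^\circ$ and (4) at $u=x^\circ$ give $\langle Y-Y^\circ,x-x^\circ\rangle\ge-\varepsilon$. Since $x-x^\circ=(x-x^+)-\gamma(Y-Y^\circ)$, it follows that $\gamma\|Y-Y^\circ\|\le\sqrt{\gamma\varepsilon}+\|x-x^+\|$. ∎

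We next describe the epochs. Complete the block containing $T$ with empty steps, and let $K$ be the last epoch, cut at the end of that block. We use the following notation.

- $s_kw_k$ is the number of blocks in epoch $k$.
- $J_k$ is the interval from $\theta_k$ to the end of epoch $k$.
- $U_k$ consists of the last $4B$ steps of $J_k$, or all of $J_k$ if it is shorter.
- $\Phi_k=B^{-1}\sum_{t\in J_k}\varphi_t$ and $E_k=B^{-1}\sum_{t\in\text{epoch }k}|V_t\triangle S_k|$.

Epoch $k$ is called *calm* if $k+2\le K$, $w_{k+1}>4$ and $w_{k+2}>4$.

**Lemma 2.** *The following hold for every $k\le K$.*

*(a) $1/w_k\le s_k\le4/3$ and $|J_k|\le3Bw_k$. If $k<K$, then $w_{k+1}\le4s_kw_k$ and the roster window of plan $k+1$ lies in $J_k$. Each step $t\ge1$ belongs to at most four of the intervals $J_k$.*

*(b) If $w_k>4$, then $|n_k-n_{k-1}|\le n_{k-1}/w_k$ and $d_k(b_k)\le2n_k/w_k$. In all cases, $n_k-|S_k|\le4n_k/w_k$.*

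*(c) Every $t\in J_k$ satisfies $m_t\le\frac32n_k+c(U_k)$ and $m_t^2\le9n_k^2+10\varphi_t$.*

*(d) We have $m_t\ge n_k/2$ on the initial segment $Z_k$ of $J_k$ of length $\max(Bw_k/4,\,|J_k|-4B)$.*

*(e) $E_k^2\lesssim n_k^2+\Phi_k$. If epoch $k$ is calm, then $E_k^2\lesssim s_kn_k^2$.*

*Proof.* We use one observation repeatedly. Let $I$ be an interval ending no later than $T$. Consider two sets, each of which is the intersection of the $V_t$ over a nonempty subset of $I$. Then they differ by at most $c(I)$ agents, because an agent in their symmetric difference is active at one step of $I$ and inactive at another. Rosters, the sets $S_k$, and the sets $V_t$ all have this form.

(a) The attempts launched in epoch $k$ have distinct lengths, which are powers of four not exceeding $w_k$. These lengths sum to at most $4w_k/3$, and the adopted attempt lasts $w_{k+1}/4$ blocks. The attempt producing plan $k$ starts in epoch $k-1$, and $\theta_k$ is at most two blocks earlier. Hence $|J_k|\le B(2+w_k/4+4w_k/3)$, and $J_k$ meets only epochs $k-3,\dots,k$. The attempt producing plan $k+1$ starts later, within epoch $k$, so its roster window lies in $J_k$.

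(b) If $w_k>4$, then (2) held for epoch $k-1$ at block $b_k$, with $\rho=w_k/4\le w_{k-1}$. Thus $d_{k-1}(b_k)\le n_{k-1}/w_k$. This quantity bounds $|n_k-n_{k-1}|$, $d_k(b_k)$ and $n_k-|S_k|$. Since $w_k\ge16$, we also have $n_{k-1}\le2n_k$. If $w_k=4$, the last claim is trivial.

(c) We first show that
$$c(J_k\setminus U_k)\le n_k/2.\tag{9}$$
Let $b$ be the last block of the epoch. If $b>b_k$, then $\rho_k(b-1)>1$, since otherwise a one-round attempt would have been adopted at the start of block $b$. So $d_k(b-1)\le n_k/16$, and all steps of $J_k$ after $o_{b-1}$ lie in $U_k$. If $b=b_k$ and $w_k>4$, then (9) follows from (b). If $b=b_k$ and $w_k=4$, then $J_k=U_k$.

The observation now gives $m_t\le n_k+c(J_k)\le\frac32n_k+c(U_k)$. Suppose that $m_t>3n_k$. Then $c(U_k)\ge m_t/2$. Moreover, $t$ is within $B$ steps of $U_k$, since otherwise both $t$ and the roster window would lie in $J_k\setminus U_k$, and (9) would give $m_t\le\frac32n_k$. Thus $U_k\subseteq[t-10D,t+10D]$ and $\omega_t\le10$.

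(d) All roster agents are active at $\theta_k$, so (9) gives the claim on $J_k\setminus U_k$. If $w_k=4$, the first $Bw_k/4$ steps form the roster window. If $w_k>4$, they lie in $[\theta_k,o_{b_k}]$, and (b) applies.

(e) Consider the blocks $b>b_k$ at which the algorithm evaluates $\rho_k(b)$ and finds a value $\rho>1$. By (2), on $(o_{b-1},o_b]$ we have $|V_t\triangle S_k|\le d_k(b)\le n_k/\sqrt{w_k\rho}$. Each value $\rho$ occurs for at most $2\min(\rho,s_kw_k)$ such blocks. Their total contribution to $E_k$ is therefore at most
$$\sum_{\rho=4,16,\dots}\frac{2\min(\rho,s_kw_k)\,n_k}{\sqrt{w_k\rho}}\lesssim n_k\sqrt{s_k}.$$
As in the proof of (9), the remaining steps of the epoch lie in $U_k$. There we use $|V_t\triangle S_k|\le m_t+n_k$. Part (c) and the Cauchy–Schwarz inequality give the first claim.

If the epoch is calm, only its last $\tau$ steps remain. On these steps,
$$|V_t\triangle S_k|\le d_k(b_{k+1})+d_{k+1}(b_{k+1}+1)\le\frac{n_k}{\sqrt{w_k}}+\frac{n_{k+1}}{\sqrt{w_{k+1}}},$$
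where we used (2) and $\rho_{k+1}(b_{k+1}+1)\ge w_{k+2}/4>1$. The adopted length $\rho=w_{k+1}/4$ is at least $\sqrt{w_k}$, so $1/w_{k+1}\le1/\rho\le\rho/w_k\le s_k$. By (a) and (b), the last display is $O(n_k\sqrt{s_k})$. ∎

The next lemma charges the epochs to $H$.

**Lemma 3.** $\displaystyle\sum_{k\le K}\big[n_k^2(1+w_k/D)+\Phi_k\big]\lesssim H/B^2$.

*Proof.* Lemma 2(a) gives $\sum_k\Phi_k\le4B^{-1}\sum_t\varphi_t\lesssim H/B^2$. Parts (a) and (d) give $\sum_kn_k^2w_k\lesssim B^{-1}\sum_tm_t^2\le H/B$. It remains to prove that $\sum_kn_k^2\lesssim\sum_k\Phi_k$.

We use the following implication, valid for real $v\ge1$ and $n>0$:
$$m_t\ge n/2\quad\text{and}\quad v\cdot c([t-vD,t+vD])\ge n\quad\Longrightarrow\quad\varphi_t\ge\frac{n^2}{8v}.\tag{10}$$
Indeed, its hypotheses give $\omega_t\le\lceil2vm_t/n\rceil\le4vm_t/n$.

For $k<K$, write $w_{k+1}/4=4^{-j_k}w_k$, and call epoch $k$ *shortened* if $j_k\ge1$.

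*Shortened epochs.* Drop the index $k$, and let $\rho=4^{-j}w$ be the adopted length. We claim that
$$c(J)\ge\frac{2^{j/2}n}{8w}\qquad\text{and}\qquad jn^2\lesssim\Phi.\tag{11}$$
We may assume $n>0$. If $\rho>1$, then $4\rho$ failed test (2), so $c(J)\ge2^jn/(8w)$. If $\rho=1$, then $w=4^j$ and a power of four not exceeding $2\sqrt w$ failed the test, so $c(J)\ge nw^{-3/4}/\sqrt{32}$. Both cases give the first inequality.

Fix an integer $l\in[0,j/4]$ and put $v=2^{-l}w$. Split $J$ into at most $3\cdot2^l$ intervals of at most $Bv$ steps. One of them, $I$, satisfies $c(I)\ge2^{j/2-l}n/(24w)\ge n/(24v)$.

The interval $Z$ has at least $Bv/4$ steps and lies at distance at most $4B$ from $I$. So at least $Bv/4$ steps $t\in Z$ satisfy $I\subseteq[t-24vD,t+24vD]$. By (10), each of them has $\varphi_t\ge2^ln^2/(192w)$. These thresholds double with $l$, so the ones met by a given step $t$ sum to at most $2\varphi_t$. Summing over $l$ gives
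$$(\lfloor j/4\rfloor+1)\,\frac{Bn^2}{768}\le2B\Phi,$$
which proves (11).

*Other epochs before the last.* If $K>1$, epoch 1 is shortened, because $n_1=0$. Consider a maximal run of non-shortened epochs $k+1,k+2,\dots$, all before $K$, following a shortened epoch $k$. Along the run, $w_{k+l}=4^{l-j_k}w_k$. By Lemma 2(b), every $n_{k+l}$ is within a factor two of $n_{k+1}$. Since the lengths grow geometrically, all of $J_{k+l}$ lies within $O(Bw_{k+l})$ steps of the end of epoch $k$. We distinguish two cases.

Suppose that $n_{k+1}\le4n_k$. The epochs with $l<j_k$ contribute $O(j_kn_k^2)=O(\Phi_k)$ to the sum. For $l\ge j_k$, we have $w_{k+l}\ge w_k$. Then all of $J_k$ is within $O(Bw_{k+l})$ steps of each $t\in Z_{k+l}$, and $c(J_k)\gtrsim n_{k+l}/w_{k+l}$ by (11). Applying (10) on $Z_{k+l}$, with $v$ a large constant multiple of $w_{k+l}$, gives $n_{k+l}^2\lesssim\Phi_{k+l}$.

Suppose instead that $n_{k+1}>4n_k$. Lemma 2(c), applied on the roster window of plan $k+1$, gives $c(U_k)\ge n_{k+1}/2$. The same use of (10), with $U_k$ in place of $J_k$, gives $n_{k+l}^2\lesssim\Phi_{k+l}$ for every epoch of the run.

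*The last epoch.* If $K=1$, then $n_K=0$. Otherwise, averaging Lemma 2(c) over the roster window of plan $K$ gives $n_K^2\le9n_{K-1}^2+10\Phi_{K-1}$. ∎

*Proof of Theorem 1.* Define
$$\mu_k^2=\eta^2B^2G^2\sum_{l=\max(1,k-2)}^k\big[n_l^2(1+w_l/D)+\Phi_l\big].$$
By Lemma 3, $\sum_k\mu_k^2\lesssim\eta^2G^2H$. We follow the virtual iterates and their residuals
$$z_k=x_1-\eta\sum_{t\in\text{epochs }1,\dots,k-1}g_t,\qquad\Gamma_k=\Gamma_{S_k,\gamma_k}(z_k),\qquad\delta_k=\|\Gamma_k\|.$$

We need three standard properties of the residual:

- (i) $\Gamma_{S,\gamma}$ is nonexpansive.
- (ii) $\|\Gamma_{S,\gamma}(z)-\Gamma_{S',\gamma}(z)\|\le\gamma G|S\triangle S'|$.
- (iii) $\|\Gamma_{S,\gamma'}(z)\|\le\max(1,\gamma'/\gamma)\,\|\Gamma_{S,\gamma}(z)\|$.

Property (i) holds because proximal maps are firmly nonexpansive. For (ii), add the strong convexity inequalities of the two proximal problems. For (iii), denote the two residuals by $\Gamma'$ and $\Gamma$. Monotonicity of the subdifferential gives $\langle\Gamma/\gamma-\Gamma'/\gamma',\Gamma'-\Gamma\rangle\ge0$, whence $(\|\Gamma'\|-\|\Gamma\|)(\|\Gamma'\|/\gamma'-\|\Gamma\|/\gamma)\le0$.

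*Step 1: regret of one epoch.* During epoch $k$ we have $\|g_t-Y_k\|\le3G|V_t\triangle S_k|$. The difference $\hat z_k-z_k$ is a sum of terms $\eta(g_t-Y_{k(t)})$ over steps of epochs $k-2$ and $k-1$. So $\|\hat z_k-z_k\|\lesssim\mu_k$ by Lemma 2(e).

Since $\gamma_k=\eta Bw_k$, Lemma 2(b) shows that the right-hand side of (5) is $O(\mu_k^2)$. Let $\varepsilon^{(k)}$ be the total error of plan $k$ in Lemma 1. Using (i), we get
$$\gamma_k\varepsilon^{(k)}\lesssim\mu_k^2,\qquad\|\gamma_kY_k-\Gamma_k\|\lesssim\mu_k,\qquad\|x_k-z_k+\Gamma_k\|\lesssim\mu_k.\tag{12}$$
Write $\Delta_k=z_k-z_{k+1}=s_k\Gamma_k+\xi_k$. Then $\|\xi_k\|\le s_k\|\gamma_kY_k-\Gamma_k\|+3\eta BGE_k$, so Lemma 2(e) gives
$$\|\xi_k\|\lesssim\mu_k\ \text{ for all }k,\qquad\|\xi_k\|\lesssim\sqrt{s_k}\,\mu_k\ \text{ for calm }k.\tag{13}$$

By (4) and convexity, the regret at each step $t$ of epoch $k$ is at most $\langle g_t,x_k-u\rangle+\varepsilon^{(k)}$. This also holds at the added empty steps. Hence $\eta$ times the regret of the epoch is at most $\langle\Delta_k,x_k-u\rangle+s_k\gamma_k\varepsilon^{(k)}$. We have
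$$\langle\Delta_k,x_k-u\rangle=\tfrac12\|z_k-u\|^2-\tfrac12\|z_{k+1}-u\|^2+\langle\Delta_k,x_k-z_k\rangle+\tfrac12\|\Delta_k\|^2 .$$
By (12), (13) and $s_k\le4/3$, the last two terms sum to at most
$$-\big(s_k-\tfrac12s_k^2\big)\delta_k^2+|1-s_k|\,\delta_k\|\xi_k\|+Cs_k\delta_k\mu_k+C\mu_k^2 .$$
Since $s_k-s_k^2/2\ge s_k/3$, Young's inequality and summation over $k$ give
$$\eta\,\mathrm{Reg}(u)\le\tfrac12\|u-x_1\|^2+\sum_k\Big(\delta_k\|\xi_k\|-\tfrac14s_k\delta_k^2+C\mu_k^2\Big).\tag{14}$$

*Step 2: the cross terms.* A burst of churn can end an epoch while $s_k$ is still tiny. The term $\delta_k\|\xi_k\|$ must then be paid for by earlier epochs.

Group the epochs into *phases*, starting a new phase at every $k$ with $w_k=4$. Fix a phase $k_0,\dots,k_1$. All its epochs are calm, except possibly the last two. Put
$$\Sigma_1=\sum_{k=k_0}^{k_1}s_k\delta_k^2,\qquad\Sigma_2=\sum_{k=k_0}^{k_1}\mu_k^2 .$$
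Since $s_{k_0}\ge1/4$, we have $\delta_{k_0}^2\le4\Sigma_1$.

Let $k_0\le k<k_1$. Test (2) held at block $b_{k+1}$ with $\rho=w_{k+1}/4\le s_kw_k$. Therefore
$$\gamma_{k+1}G|S_k\triangle S_{k+1}|\le4\rho\eta BG\,d_k(b_{k+1})\le\sqrt{s_k}\,\mu_k .$$
We also have $\gamma_{k+1}/\gamma_k\le4s_k$. Applying (i), (ii) and (iii) in turn gives
$$\delta_{k+1}\le\|\Delta_k\|+\sqrt{s_k}\,\mu_k+(1+4s_k)\delta_k\le(1+5s_k)\delta_k+\|\xi_k\|+\sqrt{s_k}\,\mu_k .$$
For calm $k$, squaring and using (13) yields $\delta_{k+1}^2\le\delta_k^2+C(s_k\delta_k^2+\mu_k^2)$. For $k=k_1-1$, we still have $\delta_{k+1}\lesssim\delta_k+\mu_k$. It follows that $\delta_k^2\lesssim\Sigma_1+\Sigma_2$ throughout the phase.

We use this bound for the last two epochs, and the Cauchy–Schwarz inequality with (13) for the others:
$$\sum_{k=k_0}^{k_1}\delta_k\|\xi_k\|\le C\sqrt{(\Sigma_1+\Sigma_2)\Sigma_2}\le\tfrac14\Sigma_1+C'\Sigma_2 .$$
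Inserting this into (14) for every phase gives
$$\eta\,\mathrm{Reg}(u)\le\tfrac12\|u-x_1\|^2+C\sum_k\mu_k^2 .$$
The theorem follows from $\sum_k\mu_k^2\lesssim\eta^2G^2H$. ∎

### B. A Matching Lower Bound

Fix $m\ge2$ and any integers $a_2,\dots,a_T\in[0,m]$, and put $a_1=m$. Consider the network that starts with $m$ agents and replaces its $a_t$ oldest agents by new ones at each step $t\ge2$. Every schedule with population $m$ and these replacement counts has the same value of $H$.

We allow any randomized algorithm that knows the schedule. A query returns the value of the cost and its subgradient of least norm. An agent's output and query at step $t$ may depend on shared randomness, on its own earlier answers, and on all answers obtained by other agents up to step $t-D$. This covers arbitrary messages with delay $\tau$.

**Theorem 2.** *Let $T\ge2D$, and let $\mathcal X$ be the ball of radius $R$ around $x_1=0$ in a sufficiently large dimension. For every such schedule and algorithm, there are convex $G$-Lipschitz costs for which*
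$$\mathbb E\,\mathrm{Loss}(T)\gtrsim\frac{RG\sqrt H}{M},$$
*however the reference agents are chosen.*

*Proof.* *Step 1: a dyadic bound on $H$.* For $w=1,2,4,\dots$, the intervals of *scale* $w$ are the sets $(lwD,(l+1)wD]$ with $l\ge0$. Such an interval $I$ is *heavy* if $\sum_{t\in I\cap[1,T]}a_t\ge m/(6w)$. Let $I^+$ be the next interval of the same scale. Let $\mathcal I$ be the family of heavy intervals with $I^+\subseteq[1,T]$, and put $N=|\mathcal I|$.

Let $j_0=\lfloor\log_2(T/D)\rfloor\ge1$. The first interval of each scale is heavy, so $N\ge j_0$. At each scale, at most two heavy intervals lie outside $\mathcal I$. So there are at most $N+2(j_0+2)\le7N$ heavy intervals of scale at most $2^{j_0+1}$.

Given $t$, choose the scale $w$ with $w/2<\omega_t\le w$. Then $w\le2^{j_0+1}$. Since $c_s\le2a_s$ for all $s$, the interval of scale $w$ containing $t$, or one of its two neighbors, is heavy. Each heavy interval of scale $w$ accounts in this way for at most $3wD$ steps, each with $1/\omega_t<2/w$. Hence $\sum_t1/\omega_t\le42DN$, and
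$$H\le m^2(T+42D^2N).$$
It thus suffices to force regret of order $RGm\sqrt T$ on one instance, and of order $RGmD\sqrt N$ on another.

*Step 2: hidden vectors.* Both instances use finitely many independent random unit vectors. Each is uniform on $\{\pm d_0^{-1/2}\}^{d_0}$ and occupies its own $d_0$ coordinates, so the vectors are orthonormal. If $x\in\mathcal X$ is independent of such a vector $e$, Hoeffding's inequality gives
$$\mathbb P(|\langle e,x\rangle|\ge\epsilon)\le2\exp\big(-d_0\epsilon^2/(2R^2)\big).$$

We analyze a *censored run*, in which each term of the costs is hidden from the oracle until a prescribed step. We list pairs $(e,x)$, where $x$ is a query or output of the censored run that is independent of $e$. The number of pairs does not depend on $d_0$. So for any fixed $\epsilon>0$ and large $d_0$, the *good event* that $|\langle e,x\rangle|<\epsilon$ for all listed pairs has probability at least $1/2$.

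On the good event, the true and censored costs will agree near every query. By induction on time, the true run then equals the censored run. All costs will be nonnegative and will vanish at a common point of $\mathcal X$, so the regret is always nonnegative. A lower bound on the good event therefore gives half of that bound in expectation, and hence for some fixed choice of the vectors.

*Step 3: the term $\sqrt T$.* Let $\kappa_l=RT^{-1/2}(1-l/(2T))$, and give every agent the cost
$$f(x)=G\max_{1\le l\le T}\big(\kappa_l-\langle e_l,x\rangle\big)_+ .$$
It vanishes at $\sum_l\kappa_le_l\in\mathcal X$. Term $l$ is visible from step $l$ on. The points chosen at step $t$ are then independent of $e_l$ for all $l\ge t$.

Take $\epsilon=R/(4T^{3/2})$. On the good event, term $t$ strictly exceeds all later terms near these points, so censoring has no effect. Every output has $f\ge RG/(4\sqrt T)$, and the regret is at least $RGm\sqrt T/4$.

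*Step 4: the term $D\sqrt N$.* Number the agents in order of arrival, so that each $V_t$ consists of $m$ consecutive integers. Each parity class then contains at least $m/3$ active agents. Put $\alpha=R/\sqrt{2N}$.

Let $I\in\mathcal I$ have scale $w$ and first step $t_I$. Set $\ell=2w+1$ and $\beta=1/(2\ell+2)$. Give $I$ its own hidden vectors $e_0,\dots,e_\ell$, and define
$$\chi_0(x)=\frac{\langle e_0,x\rangle}\alpha,\qquad\chi_l(x)=\frac{\sqrt\ell\,\langle e_l,x\rangle}\alpha\quad(1\le l\le\ell).$$
*Link* $l$ of $I$ is the function $(\chi_{l-1}-\chi_l-\beta)_+$. For a parity $p$, define
$$F_I=\alpha(1-\chi_0)_+,\qquad \Lambda_{I,p}=\frac\alpha{2\ell}\sum_{\substack{1\le l\le\ell\\ l\equiv p\ (\mathrm{mod}\ 2)}}(\chi_{l-1}-\chi_l-\beta)_+ .$$
Both functions are convex and $1$-Lipschitz. For $\Lambda_{I,p}$, this holds because each $\chi_l$ occurs at most once, so the subgradients have norm at most $\sqrt{\ell(\ell+1)}/(2\ell)$.

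An agent $i$ of parity $p$ that arrives at step $t_i$ receives the cost
$$f_i=\frac G2\Big(\max_{I\in\mathcal I:\ t_I\le t_i}F_I+\max_{I\in\mathcal I}\Lambda_{I,p}\Big).$$
These costs are convex, nonnegative and $G$-Lipschitz. They vanish at the point in the span of the hidden vectors where every $\chi_l$ of every $I$ equals $1$. That point has squared norm $2N\alpha^2=R^2$.

Make link $l$ of $I$ visible from step $t_I+(l-1)D$ on. Consider a query made before that step by an agent of the same parity as $l$. We claim that it is independent of each of $e_l$ and $e_{l-1}$.

- The vector $e_l$ occurs only in links that are still hidden.
- If $l=1$, the only other occurrence of $e_0$ is in $F_I$, whose holders have not yet arrived.
- If $l\ge2$, the only other occurrence of $e_{l-1}$ is in link $l-1$. That link is held by the other parity class and is hidden before step $t_I+(l-2)D$. No answer depending on it can reach the querying class before step $t_I+(l-1)D$.

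Likewise, all outputs during $I^+$ are independent of $e_\ell$, because link $\ell$ is hidden before step $t_I+2wD$. Choose $\epsilon$ so small that, on the good event, $|\chi_l(x)|<\beta/2$ for all these pairs. Every hidden link then vanishes near each query of its holders, so censoring has no effect.

Let $x$ be an output at a step $t\in I^+$. On the good event,
$$(1-\chi_0)_++\sum_{l=1}^\ell(\chi_{l-1}-\chi_l-\beta)_+\ge1-\chi_\ell-\ell\beta\ge\tfrac12 .$$
The active agents are the $m$ most recent arrivals and $I$ is heavy. So at least $m/(6w)$ of them hold $F_I$. At least $m/3$ of them hold each of $\Lambda_{I,0}$ and $\Lambda_{I,1}$. Since $w\le\ell\le3w$,
$$\sum_{i\in V_t}f_i(x)\ge\frac{G\alpha m}{24\ell}\ge\frac{G\alpha m}{72w}.$$

A step lies in $I^+$ for at most one $I$ of each scale. The largest of these lower bounds is therefore at least half of their sum. Since $|I^+|=wD$, the regret is at least $NDG\alpha m/144\gtrsim RGmD\sqrt N$. ∎

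**Remark (arriving agents).** The proof uses the delay only between the two parity classes. It remains valid if a newcomer immediately receives the state of an agent of its own class, as in the initialization of [1].

### C. The Cases of Long Sojourns and of Fixed Agents

Let $L$ be the *mean sojourn time*, defined as $M$ divided by the number of arrivals, the initial agents included. Write $\bar m=M/T$ and $m_{\max}=\max_tm_t$.

**Corollary 1.** *For every schedule, $H\le m_{\max}M(1+5\tau\sqrt{D/L})$. When $\|u^\star-x_1\|\le R$, PACE tuned with this bound and $R_0=R$ satisfies*
$$\mathrm{Loss}(T)\lesssim RG\sqrt{\frac{m_{\max}}{\bar m}}\left(\frac1{\sqrt T}+\sqrt{\frac\tau T}\Big(\frac{\tau+1}L\Big)^{1/4}\right).$$
*If $D\le L\le T/2$ and $m\ge\max(2,\sqrt{L/D})$, this rate is minimax optimal in high dimension over networks of constant size $m$ with mean sojourn time at least $L$.*

*Proof.* The total churn is at most $2M/L$. For real $w\ge1$, the inequality $\omega_t\le w$ implies $m_t\le w\,c([t-wD,t+wD])$. Each step lies in at most $3wD$ of these windows. Hence $\sum_{t:\,\omega_t\le w}m_t\le6w^2DM/L$, and
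$$\sum_t\frac{m_t}{\omega_t}=\int_1^\infty\frac1{w^2}\sum_{t:\,\omega_t\le w}m_t\,dw\le M\int_0^\infty\min\Big(\frac1{w^2},\frac{6D}L\Big)dw\le5M\sqrt{\frac DL}.$$
The upper bound follows from Theorem 1.

For optimality, take $a_t=\lfloor mt/(2L)\rfloor-\lfloor m(t-1)/(2L)\rfloor$ for $t\ge2$. There are at most $m+mT/(2L)\le M/L$ arrivals. Let $w=\lceil4\sqrt{L/D}\rceil$. The interval $[t-wD,t]$ either contains step $1$ or contains at least $mwD/(2L)-1\ge mwD/(4L)$ replacements. In both cases $\omega_t\le w$. Thus $H\gtrsim m^2T(1+\tau\sqrt{D/L})$, and Theorem 2 applies. ∎

When $m_{\max}\asymp\bar m$ and $L\ge D^3$, the loss is $O(RG/\sqrt T)$, as if there were no delay. In the same regime, (1) is larger by a factor of order $\sqrt{\tau+1}$.

Finally, we specialize to a closed network.

**Corollary 2.** *For a fixed set of $m\ge2$ agents and $T\ge2D$, the minimax running loss in high dimension is*
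$$\asymp RG\left(\frac1{\sqrt T}+\frac{\tau\sqrt{\log(T/D)}}T\right).$$

*Proof.* Here $\omega_t=\max(1,\lceil(t-1)/D\rceil)$, so $H\asymp m^2(T+\tau^2\log(T/D))$. Apply Theorems 1 and 2. ∎

The optimal error of a single final output is of order $RG(1/\sqrt T+\tau/T)$ [12]. Corollary 2 shows that charging every intermediate output multiplies the communication term by a factor of order $\sqrt{\log(T/D)}$.

## V. Conclusion

Because agents keep their costs while they stay, the delay $\tau$ in the bound of [1] can be replaced by the effective delay $\tau/\omega_t$. For a constant population, the resulting bound is optimal for every sequence of replacement counts. It covers the whole range from closed networks to networks that are renewed at every step.

Several questions remain. Our upper bound allows any variation of the population, but the lower bound is proved only for constant size and large dimension. The epoch lengths adapt automatically, whereas the learning rate is still tuned in advance, as in [1]. We have not optimized the constants or tested the method numerically. It would also be useful to know whether the same rate can be reached without a common clock or a known bound on the delay.
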